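# Counting Packets: An Exponential Barrier for Distributed Dual Averaging over Lossy Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices that learn together over unreliable links often average whatever packets reach them. The RWDDA method of Mu et al. does so by dividing by one plus the number of packets received, but its convergence proof covers only a fixed graph. We ask whether *any* way of setting weights from packet counts is safe when links fail independently.

The answer is no. Every such averaging rule needs $e^{\Omega(n)}$ iterations on some tree with at most $n$ nodes, even if all links are symmetric and between 99% and 99.9% reliable. This holds for any fixed number of retransmissions. It also holds if each node is told its degree and the list of its link reliabilities, unless the mean weight of a packet ignores the count. RWDDA itself can end up minimizing the losses of essentially a constant number of agents. We then remove the barrier with one more observation: which senders were heard in both of two rounds. The resulting method, OWDDA, has $O(1/\sqrt{T})$ convergence to the correct optimum, with polynomial network dependence.

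## 1 Introduction

A node in a lossy network does not know in advance how many neighbors it will hear from. The usual response is to count the arrivals and renormalize. This needs no acknowledgments, no bound on the degrees and no record of past rounds.

RWDDA [1] builds an optimization method on this idea. On a fixed graph, equal-weight averaging gives a node of degree $D$ an influence proportional to $D+1$. RWDDA cancels this by dividing the node's gradient by $D+1$. When packets are lost, its implementation replaces $D$ by the current packet count.

One might expect rare independent failures to perturb this cancellation only slightly, or expect a better function of the count to restore it. We show that both expectations are wrong.

1. **No rule based on counts alone works (Theorem 1).** Every such rule is exponentially slow on some trees. Even for rules that know the local link reliabilities, the only escape is a mean weight that does not depend on the count.
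2. **RWDDA solves a different problem (Theorem 2).** It minimizes a reweighted objective. With loss rate $\varepsilon$, almost all the weight can fall on $O(1/\varepsilon)$ agents, however large the network is.
3. **Matching senders across two rounds suffices (Theorem 3).** Overlap-weighted distributed dual averaging (OWDDA) gives all agents exactly equal weight. On the trees of Theorem 1, it reaches any fixed accuracy in $O(n^2)$ iterations.

## 2 Background

### 2.1 Problem Statement

A group of $n\ge2$ agents minimizes
$$\bar f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
over a closed convex set $\mathcal X\subseteq\mathbb R^d$. Each $f_i$ is convex and $L$-Lipschitz, and the subgradients used have norm at most $L$.

The network is a connected undirected graph. Link $\{i,j\}$ has *reliability* $p_{ij}=p_{ji}\in(0,1]$, the probability that a packet sent over it in one round arrives. We set $p_{ij}=0$ for all other pairs. Different links and different rounds are independent. The two directions of a link may fail together or independently, and our results hold in both cases.

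An iteration has $m$ rounds, in each of which agent $i$ sends $z_i(t)$ to its neighbors. Starting from $z(0)=0$, the agents compute
$$x_i(t)=\mathcal P_{\mathcal X}[-\alpha(t)z_i(t)],\qquad z_i(t+1)=\sum_jW_{ij}(t)z_j(t)+b_i(t)g_i(t).\tag{2.1}$$
Here $\mathcal P_{\mathcal X}$ is Euclidean projection, $g_i(t)\in\partial f_i(x_i(t))$, and $W(t)$ is a row stochastic matrix determined by that iteration's deliveries. The output is $\hat x_i(T)=\frac1T\sum_{t<T}x_i(t)$. We write $\bar W=\mathbb E\,W(t)$. The *consensus iteration* is $z(t+1)=W(t)z(t)$ from an arbitrary start.

### 2.2 Related Work

Distributed dual averaging is due to Duchi, Agarwal and Wainwright [2], who treat random failures with doubly stochastic matrices. Fagnani and Zampieri [3] analyze consensus under packet drops, including renormalization over the received packets, with an emphasis on Cayley graphs.

The closest lower bounds concern specific rules on specially scheduled graph sequences. Avin, Koucký and Lotker [4] prove exponential hitting times for the simple random walk. Olshevsky and Tsitsiklis [5] prove exponential consensus time for equal-neighbor averaging, a result they credit to Cao, Spielman and Morse. Polynomial bounds hold for connected graph sequences whose walks share a stationary distribution [6, 7]. Theorem 1 needs no schedule and covers all counting rules at once. To our knowledge, neither it nor the classification behind it was known.

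Other methods handle unreliable networks by keeping more state. They use running sums and nominal out-degrees [8], the largest degree seen so far [9], or estimated reception rates [10]. The recent method of Liang, Song and Yuan [11] handles time-varying directed graphs, using node indices, knowledge of $n$, and $n$ extra numbers per message. Our failure model is narrower than those of [8, 9, 11], but OWDDA sends only $z_i$ and keeps no network information between iterations.

Selecting an item in proportion to its unknown probability is the Bernoulli race [12]. Dughmi, Livanos and Nuti [13] obtain optimal contention resolution from one or two samples, and relate it to a two-sample Bernoulli race. Lemma 6 is a primitive of this kind, and we claim no priority for the principle that two samples suffice. What we add is a set of weights extending those of RWDDA, a matching gradient weight, and the convergence bound. The inequality in Lemma 6(a) is a form of the binomial inequality used for the knockoff filter [14].

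## 3 Receiver-side weights for resilient consensus optimization

### 3.1 Counting rules

The *profile* $\mathbf p$ of a node is the multiset of reliabilities of its links, and $D=|\mathbf p|$ is its degree. Let $K^r$ be the number of packets it receives in round $r$.

A **counting rule** is a family of numbers $a_r(\mathbf p;k_1,\dots,k_m)\ge0$ with $\sum_rk_ra_r\le1$. A node gives weight $a_r(\mathbf p;K^1,\dots,K^m)$ to each packet of round $r$ and keeps the remaining weight for itself. It may therefore know its profile, but it does not use which packet came over which link. The rule is **blind** if it does not depend on $\mathbf p$. RWDDA is the blind rule with $m=1$, $a_1(k)=1/(k+1)$ and $b_i=1/(K^1+1)$.

The mean weight of a packet that arrives in a round with $k$ arrivals, summed over the rounds, is
$$A_{\mathbf p}(k)=\sum_{r=1}^m\mathbb E\,a_r(\mathbf p;K^1,\dots,K^{r-1},k,K^{r+1},\dots,K^m)\in[0,m/k].\tag{3.1}$$
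We say that the rule **renormalizes** on an interval $I$ if $A_{\mathbf p}$ is nonconstant on $\{1,\dots,D\}$ for at least one profile with distinct entries in $I$. For $m=1$, this just says that the weight depends on the count at that profile.

For $q\in\mathbf p$, let $K_{\mathbf p\setminus q}$ be the one-round count with one link of reliability $q$ removed. If node $i$ has profile $\mathbf p_i$, independence gives, for each neighbor $j$,
$$\bar W_{ij}=p_{ij}\,h_{\mathbf p_i}(p_{ij}),\qquad h_{\mathbf p}(q):=\mathbb E\,A_{\mathbf p}(1+K_{\mathbf p\setminus q}).\tag{3.2}$$
On a tree where these entries are positive, $\bar W$ is reversible. Its stationary distribution satisfies
$$\frac{\pi_j}{\pi_i}=\frac{h_{\mathbf p_i}(p_{ij})}{h_{\mathbf p_j}(p_{ij})}\quad\text{across each link.}\tag{3.3}$$

The intuition for the lower bound is as follows. A weak link competes with stronger links, so its packets tend to arrive in more crowded rounds. Hence $h_{\mathbf p}(q)$ depends on $q$, and by (3.3) these small distortions multiply along a path.

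Some rules avoid this. For $a_1(k)=(1-\theta)\theta^{k-1}$ with $0<\theta<1$, the quantity $h_{\mathbf p}(q)$ is a function of $\mathbf p$ times a function of $q$, and the distortions cancel. However, these weights are exponentially small at nodes of high degree. Section 6.1 shows that cancellation occurs only for mixtures of geometric weights, and that all of them except the constant ones have the same defect.

### 3.2 OWDDA algorithm

If two rounds were available, a node could give each second-round packet the weight $1/(1+K^1)$. The normalizer would then be independent of the packet's arrival, so no link would be distorted. However, the weights could sum to more than one.

OWDDA averages this choice over all ways of exchanging the two rounds *separately for each sender*. This preserves the means and brings the sum down to at most one. The result is expressed through
$$\beta(s_1,s_2)=\int_0^1\Big(\frac{1+u}2\Big)^{s_1}u^{s_2}\,du=2^{-s_1}\sum_{l=0}^{s_1}\binom{s_1}{l}\frac1{1+s_2+l}.$$

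**Algorithm 1** OWDDA Method

**Input:** step sizes $\alpha(t)=\alpha_0/\sqrt{t+1}$.
**Initialization:** $z_i(0)=0$ for all $i$.
**for** $t=0,1,2,\dots$, at each agent $i$, **do**

1. Primal step: set $x_i(t)=\mathcal P_{\mathcal X}[-\alpha(t)z_i(t)]$ and choose $g_i(t)\in\partial f_i(x_i(t))$.
2. Communication: send $z_i(t)$ in two rounds. Let $s_1$ and $s_2$ be the numbers of senders heard exactly once and twice.
3. Weights: set $b_i=\beta(s_1,s_2)$ and
$$a_{ij}=\begin{cases}\beta(s_1,s_2)&\text{if $j$ was heard twice},\\ \tfrac12\beta(s_1-1,s_2)&\text{if $j$ was heard once},\\0&\text{otherwise.}\end{cases}$$
4. Dual step:
$$z_i(t+1)=z_i(t)+\frac12\sum_ja_{ij}\big(z_j(t)-z_i(t)\big)+b_ig_i(t).$$

**end for**

The per-sender queues of [1] already supply the information needed in step 2. Without failures, $a_{ij}=b_i=1/(D+1)$ for all neighbors $j$, so OWDDA is a lazy version of RWDDA.

## 4 Examples

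We evaluate the methods on two families of networks by exact calculation. We ran no experiments.

### 4.1 Rare failures

Take $N$ cells, each a path of three nodes with two perfect links. Join one end of cell $l$ to the center of cell $l+1$ by a link of reliability $1-\varepsilon$, where $0<\varepsilon<1$. This tree has maximum degree three. For RWDDA, (3.2) gives:

| Profile | $h(1)$ | $h(1-\varepsilon)$ |
|---|---|---|
| center, $\{1,1,1-\varepsilon\}$ | $(3+\varepsilon)/12$ | $1/4$ |
| joining end, $\{1,1-\varepsilon\}$ | $(2+\varepsilon)/6$ | $1/3$ |

By (3.3), for $2\le l<N$, the stationary mass changes from the center of cell $l$ to the center of cell $l+1$ by the factor
$$\rho=\frac{(3+\varepsilon)/12}{(2+\varepsilon)/6}\cdot\frac{1/3}{1/4}=\frac{6+2\varepsilon}{6+3\varepsilon}\le e^{-\varepsilon/9}.$$

Theorem 2 shows that RWDDA minimizes $\sum_iw_if_i$, where $w_i\propto\pi_i\,\mathbb Eb_i$. On this tree, all values of $h$ and $\mathbb Eb_i$ lie in $[1/4,1/2]$. Thus the weights in cell $l$ are proportional to $\rho^l$, up to absolute constant factors. The cells beyond the first $l$ therefore carry total weight at most $Ce^{-\varepsilon l/9}$, for an absolute constant $C$.

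Choose $l=O(1/\varepsilon)$ so that this is at most $1/4$. On $\mathcal X=[-1,1]$, let $f_i(x)=-x$ in the first $l$ cells and $f_i(x)=x$ elsewhere. For every $N>2l$, the output of RWDDA converges in mean to $1$, which *maximizes* $\bar f$.

### 4.2 Sparse contacts

A counting rule that knows its degree can escape Theorem 1 by not renormalizing on any interval. This is costly when few potential neighbors are heard at a time. Consider the complete graph on $n\ge3$ nodes, with distinct reliabilities in $[1/n,2/n]$.

For such a rule, (3.1) gives $A_{\mathbf p}(k)=A_{\mathbf p}(n-1)\le m/(n-1)$. The chain $\bar W$ therefore moves with probability at most $2m/n$ per step. Starting the consensus iteration from the indicator of node 1 gives $\mathbb E[z_1(t)-z_2(t)]\ge1-4mt/n$. Halving the expected spread takes at least $n/8$ rounds.

For OWDDA, in the notation of Section 6.3, we have $1\le1/B_i\le3$ and
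$$\mathcal E(z)\ge\frac1n\sum_{i<j}(z_i-z_j)^2=\min_c\sum_i(z_i-c)^2\ge\frac{\Phi(z)}3.$$
Lemma 7 gives $\mathbb E\Phi(z(t))\le(5/6)^t\Phi(z(0))$. The spread is at most $2\sqrt\Phi$, and $\Phi(z(0))\le3n$ for $z(0)\in[0,1]^n$. Hence $O(\log n)$ rounds suffice.

## 5 Conclusion

Renormalizing by the packet count turns arbitrarily rare independent failures into exponential slowdowns, and no other function of the counts repairs this. Recognizing a sender across two rounds does repair it.

The lower bound concerns nonnegative weights that use neither $n$ nor the history of earlier iterations, and its exponent depends on the rule. The guarantee for OWDDA requires symmetric reliabilities and independent rounds. It does not cover the asymmetric losses in the experiments of [1].

## 6 Convergence Analysis

### 6.1 Counting rules

Fix a counting rule and an interval $I=[q_-,q_+]$ with $0<q_-<q_+<1$. Call a profile *simple* if its entries are distinct and lie in $I$.

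A **$\kappa$-trap** is a tree with reliabilities in $I$, formed by joining the roots $o,o'$ of two identical rooted trees $U,U'$. It must have a node $v\in U$ from which the chain $\bar W$ visits $U'$ within $t$ steps with probability at most $t\kappa$, for every $t$. The rule is **trapped** if, for some $c>0$ and all large $n$, it has an $e^{-cn}$-trap with at most $n$ nodes.

When (3.3) applies, stationarity gives $\pi_v(\bar W^s)_{vo}\le\pi_o$ for all $s$. A union bound over the crossing time shows that we may take
$$\kappa=\frac{\pi_o}{\pi_v}\bar W_{oo'}.\tag{6.1}$$

**Lemma 1.** *If the rule is not trapped, there are $\psi:I\to(0,\infty)$ and constants $C_{\mathbf p}>0$ such that $h_{\mathbf p}(q)=C_{\mathbf p}\psi(q)$ for all simple $\mathbf p$ and all $q\in\mathbf p$.*

*Proof.* Suppose $h_{\mathbf p}(q)=0$. Join two nodes of profile $\mathbf p$ by their links of reliability $q$, and attach leaves to their other links. This is a $0$-trap. So $h$ is positive on simple profiles.

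Next, let the simple profiles $\mathbf p,\mathbf p'$ both contain $q\ne q'$, and put
$$\rho=\frac{h_{\mathbf p}(q)}{h_{\mathbf p'}(q)}\cdot\frac{h_{\mathbf p'}(q')}{h_{\mathbf p}(q')}.$$
Suppose $\rho\ne1$. Exchanging $\mathbf p$ and $\mathbf p'$ if necessary, assume $\rho<1$. Build a path $v_0,\dots,v_{2N}$ with successive reliabilities $q,q',q,q',\dots$. Take $o=v_{2N}$ and join it to the mirror copy by a link of reliability $q$. Attach leaves so that even path nodes have profile $\mathbf p$ and odd ones have profile $\mathbf p'$.

This tree has at most $2(2N+1)\max(|\mathbf p|,|\mathbf p'|)$ nodes. By (3.3), $\pi_o/\pi_{v_0}=\rho^N$. By (6.1) the rule is trapped, a contradiction.

Hence $h_{\mathbf p}(q)/h_{\mathbf p}(q')$ does not depend on $\mathbf p$. Fix $q_0\in I$, and let $\psi(q)$ be this ratio for the pair $(q,q_0)$, with $\psi(q_0)=1$. Evaluating on the set $\{q,q',q_0\}$ shows that the ratio for $(q,q')$ is $\psi(q)/\psi(q')$. □

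The next lemma classifies the rules with this product form. It follows the pattern of the classical moment problem and uses two standard facts.

- *Pólya's theorem* [15]. If a homogeneous polynomial $P(u,v)$ is positive whenever $u,v\ge0$ and $u+v>0$, then all coefficients of $(u+v)^rP$ are strictly positive for large $r$.
- *The Riesz extension and representation theorems* [16]. Let $V\subseteq C[0,1]$ be a subspace containing a strictly positive function. A linear functional on $V$ that is nonnegative on nonnegative functions is integration against a finite nonnegative measure.

For $u\in[0,1]$, define
$$\ell_q(u)=(1-q)(1-u)+qu>0,\qquad F_{\mathbf p}=\prod_{q\in\mathbf p}\ell_q.$$

**Lemma 2.** *If the conclusion of Lemma 1 holds, there is a finite nonnegative measure $\mu$ on $[0,1]$ such that, for every simple $\mathbf p$ of size $D$ and every $0\le k<D$,*
$$A_{\mathbf p}(k+1)=C_{\mathbf p}\int\frac{u^k(1-u)^{D-1-k}}{F_{\mathbf p}(u)}\,d\mu(u).\tag{6.2}$$

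*Proof.* The functions $1/\ell_q$, $q\in I$, are linearly independent: they have distinct poles, except that $1/\ell_{1/2}$ is constant. Let $V$ be their span, and define a linear functional $\Psi$ on $V$ by $\Psi(1/\ell_q)=\psi(q)$.

Fix a simple $\mathbf p$. The $D$ polynomials $F_{\mathbf p}/\ell_q$, $q\in\mathbf p$, are independent, so they form a basis of the polynomials of degree less than $D$. In particular, $P/F_{\mathbf p}\in V$ for every such polynomial $P$. Expanding the product gives
$$\frac{F_{\mathbf p}(u)}{\ell_q(u)}=\sum_{k=0}^{D-1}\Pr(K_{\mathbf p\setminus q}=k)\,u^k(1-u)^{D-1-k}.$$
Consider the linear functional that sends $u^k(1-u)^{D-1-k}$ to $A_{\mathbf p}(k+1)$. By (3.2), it sends $F_{\mathbf p}/\ell_q$ to $h_{\mathbf p}(q)=C_{\mathbf p}\psi(q)$. It thus agrees with $P\mapsto C_{\mathbf p}\Psi(P/F_{\mathbf p})$ on a basis, and so
$$C_{\mathbf p}\,\Psi\!\left(\frac{u^k(1-u)^{D-1-k}}{F_{\mathbf p}}\right)=A_{\mathbf p}(k+1)\ge0.\tag{6.3}$$

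We now show that $\Psi$ is a positive functional. Let $f\in V$ be strictly positive on $[0,1]$. Write $f=P/F_{\mathbf p}$ for a simple $\mathbf p$ of size $D$, regarding $P$ as homogeneous of degree $D-1$ in $u$ and $v=1-u$. Fix $q\in I$. Pólya's theorem, in the variables $qu$ and $(1-q)v$, gives an $r$ for which all coefficients of $\ell_q^rP$ are strictly positive.

By continuity, the same holds for $\ell_{q_1}\cdots\ell_{q_r}P$ when $q_1,\dots,q_r\in I\setminus\mathbf p$ are distinct and close enough to $q$. Thus $f$ is a positive combination of the functions in (6.3) for the simple profile $\mathbf p\cup\{q_1,\dots,q_r\}$. It follows that $\Psi(f)\ge0$.

If $f$ is only nonnegative, apply this to $f+\eta/\ell_q$ and let $\eta\downarrow0$. The Riesz theorems now give $\mu$, and (6.3) becomes (6.2). □

**Lemma 3.** *A rule that renormalizes on $I$ is trapped. So is every blind rule.*

*Proof.* Suppose the rule is not trapped, so that (6.2) holds. We claim that $\mu$ is concentrated at $1/2$.

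Otherwise, for some $\delta\in(0,1/2)$, we have $\mu(J)>0$ for $J=[0,\frac12-\delta]$ or for $J=[\frac12+\delta,1]$. Put $\theta=1-2\delta\min(q_-,1-q_+)\in(0,1)$. Note that
$$\ell_q(u)=(1-u)-q(1-2u)=u-(1-q)(2u-1).$$
For $q\in I$, this gives $\ell_q(u)\le\theta(1-u)$ on the first interval and $\ell_q(u)\le\theta u$ on the second. Apply (6.2) with $k=0$ in the first case and $k=D-1$ in the second. The integrand is at least $\theta^{-D}$ on $J$, and $A_{\mathbf p}\le m$. Therefore
$$C_{\mathbf p}\le m\theta^D/\mu(J).$$

Fix $q\in I$ and take a simple $\mathbf p\ni q$ of size $D=\lfloor n/2\rfloor$. Join two nodes of profile $\mathbf p$ by the link $q$, and attach leaves to their other links. This tree has $2D$ nodes, and $\bar W_{oo'}\le m\psi(q)\theta^D/\mu(J)$. Taking $v=o$ in (6.1) shows that the rule is trapped. This contradiction proves the claim.

At $u=1/2$, the integrand of (6.2) does not depend on $k$. So the rule does not renormalize on $I$, which proves the first statement.

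Suppose in addition that the rule is blind. Then (3.1) defines $A_{\mathbf p}(k)$ for all $k\ge1$ and all $\mathbf p\in[0,1]^D$. It is a polynomial in $\mathbf p$, and it is unchanged when zeros are appended to $\mathbf p$. For $j,k\le D$, the identity $A_{\mathbf p}(j)=A_{\mathbf p}(k)$ holds on a nonempty open subset of $I^D$, hence on all of $[0,1]^D$.

Appending zeros now gives $A_{\mathbf p}(j)=A_{\mathbf p}(k)\le m/k$ for arbitrarily large $k$. Thus $A\equiv0$, contradicting the positivity in Lemma 1. □

We can now state the main result.

**Theorem 1.** *Let a counting rule, with any fixed number of rounds, be blind or renormalize on $I$. Then there is $c>0$ such that, for every large $n$, some tree with at most $n$ nodes and reliabilities in $I$ has nodes $v,v'$ with the following properties.*

*(a) From some $0/1$ initial vector, the consensus iteration satisfies, for all $t$,*
$$\mathbb E[z_{v'}(t)-z_v(t)]\ge1-2te^{-cn}.$$

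*(b) There are $1$-Lipschitz linear losses on $[-1,1]$ such that, for all positive step sizes and all gradient weights $b_i(t)\in[1/n,1]$,*
$$\mathbb E\bar f(\hat x_v(T))-\min\bar f\ge\frac18\qquad\text{whenever }T\le\frac{e^{cn}}{8n}.$$

*Proof.* Take the $\kappa$-trap given by Lemma 3, with $\kappa=e^{-cn}$, and let $v'$ be the mirror image of $v$.

(a) Let $z(0)$ be the indicator of $U'$. Independence of the iterations gives $\mathbb Ez(t)=\bar W^tz(0)$. So $\mathbb Ez_v(t)\le t\kappa$, and by symmetry $\mathbb Ez_{v'}(t)\ge1-t\kappa$.

(b) Let $f_i(x)=-x/2$ on $U$ and $f_i(x)=x$ on $U'$, so that $\bar f(x)=x/4$. Fix $1\le t<T$. For $s<t$, let $\eta_s$ be the mass that row $v$ of $W(t-1)\cdots W(s+1)$ gives to $U'$. Then $\mathbb E\eta_s\le T\kappa$. Unrolling (2.1),
$$z_v(t)\le\sum_{s<t}\Big(-\frac{1-\eta_s}{2n}+\eta_s\Big)\le-\frac t{2n}+2\sum_{s<t}\eta_s.$$
Markov's inequality gives $\Pr(z_v(t)>0)\le4nT\kappa\le1/2$. Whenever $z_v(t)\le0$ we have $x_v(t)\ge0$, and also $x_v(0)=0$. Hence $\mathbb E\hat x_v(T)\ge-1/2$, and the error $(\mathbb E\hat x_v(T)+1)/4$ is at least $1/8$. □

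### 6.2 RWDDA algorithm

We first recall the basic inequality of dual averaging [17, 2].

**Lemma 4.** *Let $\alpha(t)$ be positive and non-increasing. For arbitrary vectors $\xi(t)$, put $y(t)=\mathcal P_{\mathcal X}[-\alpha(t)\sum_{s<t}\xi(s)]$. Then, for every $x^\star\in\mathcal X$,*
$$\sum_{t<T}\langle\xi(t),y(t)-x^\star\rangle\le\frac{\|x^\star\|^2}{2\alpha(T-1)}+\frac12\sum_{t<T}\alpha(t)\|\xi(t)\|^2.$$

From now on, $\alpha(t)=\alpha_0/\sqrt{t+1}$, and $x^\star\in\mathcal X$ is any point with $\|x^\star\|\le R$. For both RWDDA and OWDDA, the pairs $(W(t),b(t))$ are i.i.d. and $\bar W$ is irreducible. Let $\pi$ be its stationary distribution, and define
$$S=\sum_i\pi_i\mathbb Eb_i,\qquad w_i=\frac{\pi_i\mathbb Eb_i}S,\qquad f_w=\sum_iw_if_i,$$
$$\bar z=\sum_i\pi_iz_i,\qquad e_i=z_i-\bar z,\qquad \xi(t)=\bar z(t+1)-\bar z(t).$$
The next lemma adapts the error decomposition of [2, 1] to random row stochastic matrices.

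**Lemma 5.** *For each agent $i$,*
$$\mathbb Ef_w(\hat x_i(T))-f_w(x^\star)\le\frac{R^2}{2S\alpha_0\sqrt T}+\frac1T\sum_{t<T}\alpha(t)Y_i(t),$$
*where*
$$Y_i(t)=\mathbb E\Big[\frac{\|\xi(t)\|^2}{2S}+2L\sum_jw_j\|e_j(t)\|+L\|e_i(t)\|\Big].$$

*Proof.* Take $y(t)$ as in Lemma 4. Projection is nonexpansive, so $\|x_j(t)-y(t)\|\le\alpha(t)\|e_j(t)\|$. Convexity and the Lipschitz bound give
$$f_j(y)-f_j(x^\star)\le\langle g_j,y-x^\star\rangle+2L\|x_j-y\|,\qquad f_w(x_i)\le f_w(y)+L\|x_i-y\|.$$
Since $\pi^\top\bar W=\pi^\top$, the conditional mean of $\xi(t)$ given the past is $S\sum_jw_jg_j(t)$. Sum the first inequality with weights $w_j$, combine it with the second, take expectations, and average over $t$. Lemma 4 and convexity of $f_w$ finish the proof. □

**Theorem 2.** *On every fixed network, RWDDA satisfies $\mathbb Ef_w(\hat x_i(T))-f_w(x^\star)\le O(1/\sqrt T)$ for every agent $i$.*

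*Proof.* Let $\Delta(t)=\max_{i,j}\|z_i(t)-z_j(t)\|$. A stochastic matrix does not increase this diameter. With positive probability, all packets arrive during $n$ given consecutive iterations. The product of those $n$ matrices then has all entries at least $n^{-n}$, so it contracts the diameter by the factor $1-n^{1-n}$.

Thus $\Delta(t+n)\le\chi\Delta(t)+2nL$, where $\chi\in[0,1]$ is independent of $\Delta(t)$ and $\mathbb E\chi^2<1$ does not depend on $t$. By Minkowski's inequality, $\sup_t\mathbb E\Delta(t)^2<\infty$. Since $\|e_j\|\le\Delta$ and $\|\xi\|\le\Delta+L$, the numbers $Y_i(t)$ are bounded. Now apply Lemma 5 with $\sum_{t<T}\alpha(t)\le2\alpha_0\sqrt T$. □

### 6.3 OWDDA algorithm

Let $K_i$ be the one-round count at node $i$, and put
$$\lambda_i=\sum_jp_{ij},\qquad B_i=\mathbb E\frac1{1+K_i}=\int_0^1\prod_j(1-p_{ij}+p_{ij}u)\,du.$$
Jensen's inequality gives $1\le1/B_i\le1+\lambda_i$.

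**Lemma 6.** *The weights of Algorithm 1 satisfy:*

*(a) $\sum_ja_{ij}\le1$ for every outcome;*

*(b) $\mathbb Ea_{ij}=p_{ij}B_i$ and $\mathbb Eb_i=B_i$;*

*(c) $\mathbb Eb_i^2\le2B_i^2$.*

*Proof.* Drop the index $i$, and let $N_j\in\{0,1,2\}$ be the number of packets received from $j$. Put
$$H_j(u)=1-\frac{N_j}2+\frac{N_j}2u,\qquad H=\prod_jH_j,\qquad(\phi_0,\phi_1,\phi_2)=(0,\tfrac12,u).$$
Then
$$b=\int_0^1H\,du,\qquad a_j=\int_0^1\phi_{N_j}\prod_{l\ne j}H_l\,du.$$

(a) Since $\phi_{N_j}\le N_j/2=H_j'$, we have $\sum_ja_j\le\int_0^1H'\,du=1-H(0)\le1$.

(b) The $N_j$ are independent, $\mathbb EH_j=1-p_j+p_ju$, and
$$\mathbb E\phi_{N_j}=p_j(1-p_j)+p_j^2u=p_j\,\mathbb EH_j.$$
Integrating gives both identities.

(c) Given all the $N_j$, the first-round deliveries are independent with probabilities $N_j/2$. So $b$ is the conditional mean of $1/(1+K)$, where $K$ is the first-round count. Put $G(y)=\mathbb E(1-y)^K=\prod_j(1-p_jy)$. By Jensen's inequality,
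$$\mathbb Eb^2\le\mathbb E\frac1{(K+1)^2}\le\mathbb E\frac2{(K+1)(K+2)}=2\int_0^1yG(y)\,dy.$$
The last integral equals the integral of $G(y+y')$ over the triangle $y,y'\ge0$, $y+y'\le1$. On that triangle $G(y+y')\le G(y)G(y')$, so the integral is at most $(\int_0^1G)^2=B^2$. □

Put $M=\sum_i1/B_i\le n+\sum_i\lambda_i$. By Lemma 6(b), $\bar W_{ij}/B_i=p_{ij}/2$ is symmetric for $i\ne j$. Hence
$$\pi_i=\frac1{MB_i},\qquad S=\frac nM,\qquad w_i=\frac1n.$$
So OWDDA targets exactly $\bar f$. To bound its rate, define
$$\Phi(z)=\sum_i\frac{\|e_i\|^2}{B_i},\qquad\mathcal E(z)=\sum_{i<j}p_{ij}\|z_i-z_j\|^2.$$
Let $\Lambda_2\le\Lambda_\infty$ be the least constants such that, for all scalar $z$ and all $i$,
$$\frac1n\sum_je_j^2\le\Lambda_2\,\mathcal E(z),\qquad e_i^2\le\Lambda_\infty\,\mathcal E(z).$$
Summing over coordinates extends both inequalities to vectors.

**Lemma 7.** *One step $z\mapsto z^+$ of OWDDA satisfies, conditionally on the past,*
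$$\mathbb E\Phi(z^+)+M\,\mathbb E\|\xi\|^2+\tfrac18\mathcal E(z)\le\Phi(z)+20L^2n^2\Lambda_2.$$
*If all gradients vanish, then $\mathbb E\Phi(z^+)\le\Phi(z)-\frac12\mathcal E(z)$.*

*Proof.* Let $\delta_i=\frac12\sum_ja_{ij}(z_j-z_i)$. The variance decomposition gives
$$\Phi(z^+)+M\|\xi\|^2=\sum_i\frac{\|e_i+\delta_i+b_ig_i\|^2}{B_i}.\tag{6.4}$$
By Lemma 6(a) and Cauchy–Schwarz, $\|\delta_i\|^2\le\frac14\sum_ja_{ij}\|z_j-z_i\|^2$. Lemma 6(b) then gives
$$2\sum_i\frac{\langle e_i,\mathbb E\delta_i\rangle}{B_i}=-\mathcal E(z),\qquad\sum_i\frac{\mathbb E\|\delta_i\|^2}{B_i}\le\frac12\mathcal E(z).$$
This proves the second claim.

In general, use $\|\delta_i+b_ig_i\|^2\le\frac32\|\delta_i\|^2+3L^2b_i^2$ and Lemma 6(b,c). The expectation of (6.4) is at most
$$\Phi(z)-\frac14\mathcal E(z)+2L\sum_i\|e_i\|+6L^2\sum_iB_i.$$
The third term is at most $2Ln\sqrt{\Lambda_2\mathcal E(z)}\le\frac18\mathcal E(z)+8L^2n^2\Lambda_2$.

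For the last term, test the definition of $\Lambda_2$ on the indicator of node $i$. This gives $\Lambda_2\lambda_i\ge(n-1)/n^2\ge1/(2n)$. Lemma 6(a,b) gives $\lambda_iB_i\le1$, so $B_i\le2n\Lambda_2$. The last term is therefore at most $12L^2n^2\Lambda_2$. □

Let $r_{\rm eff}$ be the largest effective resistance between two nodes when the conductances are $p_{ij}$. Let $\gamma$ be the minimum of $\mathcal E(z)/\Phi(z)$ over nonconstant $z$.

**Theorem 3.** *Put $\tau=M\sqrt{\Lambda_2\Lambda_\infty}$. On every network, for every $\alpha_0>0$, every agent $i$ and every $T\ge1$, OWDDA satisfies*
$$\mathbb E\bar f(\hat x_i(T))-\bar f(x^\star)\le\frac1{\sqrt T}\Big(\frac{R^2}{2S\alpha_0}+98\,S\alpha_0L^2\tau\Big).$$
*For $\alpha_0=R/(14SL\sqrt\tau)$, the bound is $14LR\sqrt{\tau/T}$. Moreover,*
$$\tau\le\min\Big\{M\,r_{\rm eff},\ \frac1{\gamma\,\pi_{\min}\sqrt n}\Big\}.$$

*Proof.* Put $Q=20L^2n^2\Lambda_2$. Since $\Phi(z(0))=0$, summing Lemma 7 gives, for every $T$,
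$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(z(t))\le8Q,\qquad\frac1T\sum_{t<T}\mathbb E\|\xi(t)\|^2\le\frac QM.$$
By Cauchy–Schwarz, $SM=n$ and $\sqrt{160}<13$,
$$\frac1T\sum_{t<T}Y_i(t)\le\frac Q{2n}+2L\sqrt{8Q\Lambda_2}+L\sqrt{8Q\Lambda_\infty}\le49L^2n\sqrt{\Lambda_2\Lambda_\infty}=49L^2S\tau.$$
This holds for every $T$, and $\alpha$ is non-increasing. Summation by parts therefore gives
$$\sum_{t<T}\alpha(t)Y_i(t)\le49L^2S\tau\sum_{t<T}\alpha(t)\le98L^2S\tau\alpha_0\sqrt T.$$
Lemma 5 yields the error bound.

The Dirichlet principle gives $(z_i-z_j)^2\le r_{\rm eff}\,\mathcal E(z)$, so $\Lambda_2\le\Lambda_\infty\le r_{\rm eff}$. Also, $M\pi_{\min}\sum_je_j^2\le\Phi(z)\le\mathcal E(z)/\gamma$. Hence both $\Lambda_\infty$ and $n\Lambda_2$ are at most $1/(\gamma M\pi_{\min})$. These give the two bounds on $\tau$. □

On the trees of Theorem 1, $M\le3n$ and $r_{\rm eff}\le n/q_-$, so $\tau\le3n^2/q_-$. Without failures, $\gamma$ is the spectral gap of the RWDDA matrix. The bound of [1] then corresponds, up to a constant, to a value of $\tau$ of at least $1/(\gamma n\pi_{\min}^{3/2})$. Ours is no larger, because $\pi_{\min}\le1/n$.

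## 7 Extension

Theorem 3 also holds for unbiased stochastic subgradients that, given the past, satisfy $\mathbb E\|g_i\|^2\le L^2$ and are independent of the current deliveries. Lemmas 5 and 7 use only their first two conditional moments.

The exception in Theorem 1 cannot be removed. A node that knows its degree $D_i$ may use one round, with $b_i=1/(D_i+1)$ and weight $b_i/2$ on every received packet. Lemma 6(a–c) then holds with $B_i=1/(D_i+1)$, so Theorem 3 holds with $M=\sum_i(D_i+1)$. Section 4.2 shows the cost of this choice.

Finally, Lemma 3 depends only on $\bar W$, so it also applies to random walks. Consider a walker on an independently resampled graph that moves to each current neighbor with probability $a(k)$, where $k$ is its current degree. For every function $a$ with $0\le a(k)\le1/k$, this walk has exponential hitting time on some sequence of trees with edge probabilities in $I$.
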